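# A Short Proof of Boggs's Convergence Theorem for the Ben-Israel Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs [5] used Lyapunov stability theory to establish the local convergence of the iteration $x_{k+1}=x_k-t_kF'(x_k)^+F(x_k)$ for the problem $\min_{x\in D}\|F(x)\|_2$. He assumes that $F'$ is continuous and of constant rank, that $F'(x)^TF(x)$ is Lipschitz continuous, that the only stationary point is a strict minimizer, and that the steplengths lie in a suitable interval. We prove his theorem, with his steplength bound, from one inequality which both confines the iterates and drives the gradient to zero. No stability theorem or general convergence theorem is used. The same proof shows that the iterates approach the set of stationary points when this set is compact and consists of minimizers.

**I. Introduction.** Let $D\subset R^n$ be open and convex, let $F\colon D\to R^m$ be continuously differentiable, and let $\|\cdot\|$ be the $l_2$ norm. The nonlinear least squares problem asks for a minimizer of $\Phi(x)=\frac12\|F(x)\|^2$. Every minimizer belongs to the set $Z$ of zeros in $D$ of the gradient

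$$g(x)=\nabla\Phi(x)=F'(x)^TF(x). \tag{1.1}$$

The method of Ben-Israel [2], with steplengths $t_k$, is

$$x_{k+1}=x_k-t_kp_k,\qquad p_k=F'(x_k)^+F(x_k), \tag{1.2}$$

where $+$ denotes the Moore-Penrose inverse.

The main result of Boggs [5, Theorem 3.2] is the following. Suppose that $F'$ has constant rank, that $g$ is Lipschitz continuous, and that $Z=\{x^*\}$ with $\Phi(x)>\Phi(x^*)$ for $x\ne x^*$. Then there are constants $0<\underline t<\bar t$ and a compact set $D_0\subset D$ containing $x^*$ such that (1.2) converges to $x^*$ whenever $x_0\in D_0$ and $t_k\in[\underline t,\bar t]$. The intended set $D_0$ is a neighborhood of $x^*$, and we prove the theorem in that form.

Boggs first constructs a Lyapunov function for the differential equation $x'=-F'(x)^+F(x)$, using the continuity of the generalized inverse. He transfers this function to the difference equation and then quotes an asymptotic stability theorem. For a set of solutions [5, Theorem 3.3] he develops a second stability theorem.

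The shortest alternative known to us starts from a remark of Moré, recorded in [5], that the directions in (1.2) are gradient related. (Boggs pursues this in [4], which we have not seen.) One then combines the general theory of descent methods in Ortega and Rheinboldt [10, Chapter 14] with a capture theorem; see Bertsekas [3, Section 1.2], Absil, Mahony and Sepulchre [1, Theorem 4.4.2] and, for compact sets of minimizers, Rebjock and Boumal [12, Proposition 3.3]. Written out, this route needs a comparison of the direction with the gradient, a descent estimate, and a proof that limit points are stationary. It also needs a bound on the steps near the solution and an argument with nested neighborhoods to keep the iterates from jumping away.

Other work treats related methods. Lampariello and Sciandrone [9] safeguard the Ben-Israel direction and use a line search. Filippozzi et al. [7] study a Levenberg-Marquardt method under an error bound. Chang, Hao and Liu [6] analyze a differently preconditioned direction near a zero of $F$.

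Our proof dispenses with the capture theorem, the bound on the steps and the nested neighborhoods. We write the descent estimate for every point of a step which lies in $D$. If a step met the boundary of a suitable compact set, the estimate would fail at the meeting point, so the iterates stay inside. The same estimate gives $p_k\to0$, and the normal equations then give $g(x_k)\to0$. Thus we need neither the gradient related property nor the continuity of $F'(x)^+$.

The ingredients are not new. Inequality (2.3) below appears in the proof of [5, Theorem 3.2], and (2.4) is the usual descent estimate, used in [5, Theorem 2.6]. The idea of keeping a descent sequence within one piece of a level set is classical [10, Chapter 14]. Our contribution is an arrangement in which these suffice, with all steps proved directly.

Section II contains the argument. In Section III we read off the convergence theorems and examine their hypotheses.

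**II. Descent in a Compact Set.** From now on we assume that $F'$ has constant rank $r\ge1$ on $D$ and that, for some $K>0$,

$$\|g(x)-g(y)\|\le K\|x-y\|,\qquad x,y\in D. \tag{2.1}$$

(If $r=0$, then $F$ is constant and $Z=D$, which Boggs's main theorem excludes.)

We use two facts of linear algebra. First, $p=J^+b$ is the solution of the normal equations $J^TJp=J^Tb$ which is orthogonal to the null space of $J^TJ$ (Rao and Mitra [11]). Second, the $r$th largest eigenvalue of a real symmetric matrix is a continuous function of the matrix (Horn and Johnson [8]).

Let $\lambda(x)$ be the smallest nonzero eigenvalue of $F'(x)^TF'(x)$. Since the rank is constant, it is always the $r$th largest eigenvalue. Hence $\lambda$ is positive and continuous on $D$. For a nonempty compact set $B\subset D$, we call the steplengths *admissible for $B$* if

$$0<\underline t\le t_k\le\bar t<2c/K\quad\text{for all }k,\qquad\text{where } c=\min_{x\in B}\lambda(x)>0. \tag{2.2}$$

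**THEOREM 2.1.** *Let $B\subset D$ be compact, and let $x_0\in B$ satisfy $\Phi(x_0)<\Phi(y)$ for all $y$ on the boundary $\partial B$. If the steplengths are admissible for $B$, then the sequence (1.2) is well defined and remains in $B$, the values $\Phi(x_k)$ are nonincreasing, and every limit point of $\{x_k\}$ belongs to $Z$.*

*Proof.* Let $x\in B$, $J=F'(x)$ and $p=J^+F(x)$. Since $J^TJp=g(x)$ and $p$ is orthogonal to the null space of $J^TJ$,

$$g(x)^Tp=p^TJ^TJp\ge c\|p\|^2. \tag{2.3}$$

Put $\gamma=c-K\bar t/2>0$. If $0\le t\le\bar t$ and $x-tp\in D$, then the convexity of $D$, (2.1) and (2.3) give

$$\Phi(x)-\Phi(x-tp)=\int_0^t g(x-sp)^Tp\,ds\ \ge\int_0^t(c-Ks)\|p\|^2\,ds\ \ge\ \gamma t\|p\|^2. \tag{2.4}$$

Suppose that $x_k\in B$ and $\Phi(x_k)\le\Phi(x_0)$. The segment from $x_k$ to $x_{k+1}$ cannot meet $\partial B$, for a meeting point $y$ would lie in $D$, and (2.4) would give $\Phi(y)\le\Phi(x_0)$. Therefore $x_{k+1}\in B$, and (2.4) yields

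$$\Phi(x_k)-\Phi(x_{k+1})\ge\gamma\,\underline t\,\|p_k\|^2 .$$

By induction this holds for all $k$. Since $\Phi\ge0$, the left side tends to zero, and so $p_k\to0$. As $F'$ is bounded on $B$, we obtain $g(x_k)=F'(x_k)^TF'(x_k)p_k\to0$. Hence $g$ vanishes at every limit point, which completes the proof.

**III. Convergence to the Solutions.** It remains only to choose $D_0$. By a *compact neighborhood* of a set we mean a compact subset of $D$ whose interior contains that set. Every compact subset of $D$ has one, namely the set of points within a sufficiently small distance of it. The assumptions of Section II remain in force. The first result is Boggs's main theorem.

**THEOREM 3.1.** *Suppose that $Z=\{x^*\}$ and that $\|F(x)\|>\|F(x^*)\|$ for all $x\in D$, $x\ne x^*$. Then every compact neighborhood $B$ of $x^*$ contains a compact neighborhood $D_0$ of $x^*$ with the following property. For any $x_0\in D_0$ and any steplengths admissible for $B$, the sequence (1.2) remains in $D_0$ and converges to $x^*$.*

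*Proof.* Since $\partial B$ is compact and does not contain $x^*$, we may choose $\alpha$ with $\Phi(x^*)<\alpha<\min_{\partial B}\Phi$. The set

$$D_0=\{x\in B:\Phi(x)\le\alpha\} \tag{3.1}$$

is a compact neighborhood of $x^*$. By Theorem 2.1, a sequence started in $D_0$ remains in this compact set and has no limit point other than $x^*$. It therefore converges to $x^*$.

The proof is the same for a set of solutions, which need not be connected.

**THEOREM 3.2.** *Suppose that $Z$ is nonempty and compact, and that $\|F(x)\|>\|F(z)\|$ for all $x\in D-Z$ and $z\in Z$. Then every compact neighborhood $B$ of $Z$ contains a compact neighborhood $D_0$ of $Z$ with the following property. For any $x_0\in D_0$ and any steplengths admissible for $B$, the sequence (1.2) remains in $D_0$ and all its limit points belong to $Z$. In particular, $\operatorname{dist}(x_k,Z)\to0$.*

*Proof.* The compact sets $Z$ and $\partial B$ are disjoint, so we may choose $\alpha$ with $\max_Z\Phi<\alpha<\min_{\partial B}\Phi$. Define $D_0$ by (3.1) and apply Theorem 2.1.

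These theorems also contain the further information given by the Lyapunov argument. Steplengths admissible for $B$ remain admissible for smaller neighborhoods, and $B$ may be arbitrarily small. Thus $x^*$, or $Z$, is asymptotically stable. Moreover, $c$ tends to $\min_Z\lambda$ as $B$ shrinks to $Z$, so any $\bar t<2\min_Z\lambda/K$ may be used. This includes the range $\bar t<2\bar\lambda/K$ of [5], where $\bar\lambda$ is a lower bound for $\lambda$ on $D_0$.

The hypotheses of Theorem 3.2 differ in two respects from those printed in [5, Theorem 3.3], and neither difference can be avoided.

First, $Z$ is assumed there only to be bounded. Since $Z$ is closed in $D$, a compact set $D_0$ with $Z\subset D_0\subset D$ exists only if $Z$ is compact. For $F(u,v)=u$ on the open unit disc, $Z$ is an open diameter, and there is no such $D_0$.

Second, the inequality $\|F(x)\|>\|F(z)\|$ is not listed there, although the proof relies on it through condition (2.11) of [5]. Without it, the printed conclusion still holds for compact $Z$ with the trivial choice $D_0=Z$, because (2.3) shows that each point of $Z$ is a fixed point. It may, however, fail for every neighborhood of $Z$. Take $F(x)=(x,\,1-x^2)^T$ on $D=(-\frac12,\frac12)$. Then $Z=\{0\}$ and, as long as $x_k\in D$,

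$$|x_{k+1}|=\Bigl(1+t_k\,\frac{1-2x_k^2}{1+4x_k^2}\Bigr)|x_k|\ \ge\ (1+\underline t/4)\,|x_k| .$$

Every sequence with $x_0\ne0$ therefore leaves $D$.

We close with the size of the steplengths. The constant $2$ in (2.2) cannot be increased: for $F(x)=x$ on $R^1$ we have $c=K=1$, and $t_k=2$ gives $x_{k+1}=-x_k$. Unit steps are admissible when $K<2c$. The discussion following [5, Theorem 3.3] sets $c=1$ and allows unit steps when the largest eigenvalue of $g'(x^*)$ is less than $2$. This condition is not sufficient. For $F(x)=\frac12(x,\,1+x^2)^T$ on $(-1,1)$ we have $x^*=0$ and $g'(0)=\frac34$, while unit steps give

$$x_{k+1}=-2x_k\,\frac{1-x_k^2}{1+4x_k^2},$$

for which the origin is repelling. The bound must therefore involve $c$, as it does in (2.2) and in Boggs's own proof of his main theorem.

**References**

1. P.-A. ABSIL, R. MAHONY & R. SEPULCHRE, *Optimization Algorithms on Matrix Manifolds*, Princeton Univ. Press, Princeton, N. J., 2008.
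2. A. BEN-ISRAEL, "A Newton-Raphson method for the solution of systems of equations," *J. Math. Anal. Appl.*, v. 15, 1966, pp. 243–252.
3. D. P. BERTSEKAS, *Nonlinear Programming*, Athena Scientific, Belmont, Mass., 1995.
4. P. T. BOGGS, "On the use of Lyapunov theory for the analysis of nonlinear iterative methods," *Proc. of 1975 Conference on Information Sciences and Systems*, 1975.
5. P. T. BOGGS, "The convergence of the Ben-Israel iteration for nonlinear least squares problems," *Math. Comp.*, v. 30, 1976, pp. 512–522.
6. Z. CHANG, W. HAO & N. LIU, "SVD-preconditioned gradient descent method for solving nonlinear least squares problems," arXiv:2602.09057, 2026.
7. R. FILIPPOZZI, E. BOOS, D. S. GONÇALVES & F. S. V. BAZÁN, "Convergence analysis of Levenberg-Marquardt method with singular scaling for nonzero residual nonlinear least-squares problems," arXiv:2408.10370, 2024.
8. R. A. HORN & C. R. JOHNSON, *Matrix Analysis*, 2nd ed., Cambridge Univ. Press, Cambridge, 2013.
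9. F. LAMPARIELLO & M. SCIANDRONE, "Use of the minimum-norm search direction in a nonmonotone version of the Gauss-Newton method," *J. Optim. Theory Appl.*, v. 119, 2003, pp. 65–82.
10. J. M. ORTEGA & W. C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
11. C. R. RAO & S. K. MITRA, *Generalized Inverse of Matrices and Its Applications*, Wiley, New York, 1971.
12. Q. REBJOCK & N. BOUMAL, "Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions," arXiv:2303.00096, 2023.
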